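\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cmap}{c_{\mathrm{m}}}
\newcommand{\cshu}{c_{\mathrm{s}}}
\newcommand{\cred}{c_{\mathrm{r}}}

\begin{document}

\title{A Short Proof of the Optimal Execution Time for Weakly Symmetric
Distributed Computation with Limited Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a MapReduce job runs on limited servers and storage, the roles of the
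servers, the file placement and the shuffle must be chosen together. Cao, Yi,
Chen and Wu gave a formula for the minimum execution time of such a job under a
weakly symmetric Reduce assignment. Their proof combines two coded schemes, an
inductive lower bound from earlier work, and a convexity argument. We give a
short self-contained proof. Each intermediate value is assigned a price. On a
symmetric placement, one delivery rule pays exactly the total price, by double
counting. Integrating one entropy inequality shows that no shuffle can pay
less. The formula is a lower bound for every number $N$ of files. With the
storage per file and the other parameters fixed, it is attained when $N$ is a
multiple of a suitable integer, and to within $O(1/N)$ otherwise. Its two
replication parameters range over real intervals; we show that the integer
ranges in the original statement need this correction.
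\end{abstract}

\section{Introduction}

Spreading a computation over many servers shortens the work of each, but forces
them to exchange intermediate results. Mapping a file on several servers makes
this exchange cheaper, since one coded message can then serve several
receivers. It also uses more storage and more Map time.

Li \emph{et al.} \cite{Li} quantified this tradeoff with their coded
distributed computing (CDC) scheme, including the cascaded case in which $s$
servers compute each output function. For $s=1$, Yu \emph{et al.} \cite{Yu}
introduced an asymmetric scheme (ACDC), in which helpers that compute no output
do all the sending. Chen and Wu \cite{Chen} combined the two schemes for one
helper and any $s$. Cao \emph{et al.} \cite[Theorem~1]{Cao} then determined the
minimum execution time for any number of servers and any total storage, under a
weakly symmetric Reduce assignment. Their converse quotes a lower bound from
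\cite{Yu}, found independently by Krishnan \emph{et al.} \cite{Krishnan}. Both
proofs of that bound extend the induction over sets of servers in \cite{Li}.
Conditions under which the bound is tight are studied in \cite{Wang}.

In this paper we prove the theorem of \cite{Cao} from first principles. As in
\cite{Cao}, the Reduce assignment is weakly symmetric, and exact attainment
requires that the files can be divided evenly. The ranges of two parameters
have to be corrected (Remark~\ref{rem:range}). The proof is simpler in three
places.
\begin{enumerate}
\item One delivery rule replaces CDC, cascaded ACDC and the sharing between
them. It does not split intermediate values, and its load follows from double
counting.
\item The lower bound needs no induction. We reveal the data of a random set of
servers and integrate over the probability of revealing. The coefficient in the
bound appears as the integral of a monomial.
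\item Both halves lead to the same linear program. No convexity of the load
functions has to be proved.
\end{enumerate}

Several ingredients are borrowed. Grouping values by the servers that they
involve, and coding them with a Vandermonde matrix, come from \cite{Li}. So
does, in essence, inequality \eqref{eq:sum} below, which drives the induction
there. Merging the helpers is from \cite{Yu}, and the two classes of files are
those of \cite{Chen,Cao}. Giving each piece of data one sender is used in
device-to-device caching \cite{Ji,Yapar}, and linear programs over placements
are familiar in coded caching \cite{Daniel}. The derivative that we take is the
Margulis--Russo formula \cite{Russo}, applied to a conditional entropy as in
the area theorem \cite{AKtB}. We have not seen it used to prove this lower
bound. No result of these papers is assumed.

\section{Problem Formulation}

We use the model of \cite{Cao}. Let $K,N,Q,V,M,s$ be positive integers with
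$s\le K$ and $M\ge N$, and put $\mu\triangleq M/N$. A job has $N$ files and $Q$
output functions. Mapping file $n$ produces the \emph{intermediate values}
$v_{1,n},\dots,v_{Q,n}\in\mathbb{F}_{2^V}$, and function $q$ is evaluated from
$v_{q,1},\dots,v_{q,N}$. The job runs on $K$ nodes in three consecutive phases.

\subsubsection{Map Phase}
Node $k$ stores and maps a set $\cM_k$ of files. Every file is mapped
somewhere, and $\sum_k|\cM_k|\le M$. The peak computation load is
$p\triangleq\max_k|\cM_k|/N$.

\subsubsection{Shuffle Phase}
Node $k$ broadcasts a message $X_k$ of $b_k$ bits, which is a function of the
values that it has computed. The communication load is
$L\triangleq\sum_k b_k/(QNV)$.

\subsubsection{Reduce Phase}
Function $q$ is assigned to a set $\cP_q$ of $s$ nodes. As in \cite{Li,Yu},
each of them must recover $v_{q,1},\dots,v_{q,N}$ from the messages and its own
values, whatever the $QN$ values are.

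\begin{definition}[Weakly Symmetric Reduce Assignment]
Call $K_s$ \emph{admissible} if $s\le K_s\le K$ and $\binom{K_s}{s}$ divides
$Q$. In a weakly symmetric assignment, an admissible number $K_s$ of nodes are
\emph{solvers}, and each set of $s$ solvers equals $\cP_q$ for exactly
$Q/\binom{K_s}{s}$ indices $q$. Thus every solver reduces $sQ/K_s$ functions.
The other nodes are \emph{helpers}.
\end{definition}

\begin{definition}[Execution Time]
Given $\cmap,\cshu,\cred>0$, a scheme with such an assignment takes time
\begin{equation}\label{eq:time}
T\triangleq\cmap p+\cshu L+\cred\,sQ/K_s .
\end{equation}
The minimum of $T$ over all weakly symmetric assignments, placements and
shuffles is denoted by $T^*$.
\end{definition}

\section{Motivation and Examples}

For a value $v=v_{q,n}$, let $\cA_v$ be the set of nodes that map file $n$, and
put
\[
\cS_v\triangleq\cA_v\cup\cP_q,\qquad d_v\triangleq|\cS_v\setminus\cA_v| .
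\]
So $\cS_v$ consists of the nodes that have or need $v$, and $d_v$ of them lack
it. A transmission within $\cS_v$ has one sender and $|\cS_v|-1$ receivers. If
it is useful to all of them, then the $d_v$ deliveries of $v$ should cost
\begin{equation}\label{eq:price}
\pi_v\triangleq\frac{d_v}{|\cS_v|-1}
\end{equation}
transmissions. We call $\pi_v$ the \emph{price} of $v$, with $\pi_v=0$ if
$d_v=0$. Sums over $v$ run over the $QN$ pairs $(q,n)$.

\begin{example}
Take three solvers, $Q=3$ and $s=1$. For each ordered pair $(a,b)$ of distinct
nodes, let one file be mapped by $a$ and $b$, and make $a$ responsible for it.
If $c$ is the third node, then $c$ lacks one value of file $(a,b)$, and $b$
lacks one value of file $(a,c)$. Node $a$ serves both by sending the sum, so
each value costs its price $1/2$. This transmission does not use the fact that
$a$ is a solver, and a helper would act in the same way. We therefore treat the
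two kinds of sender together.
\end{example}

\begin{example}\label{ex:frac}
Let $K=Q=2$, $s=1$, $N=4$, $M=6$ and $(\cmap,\cshu,\cred)=(1,4,10)$. Make both
nodes solvers, with $\cM_1=\{1,2,3\}$ and $\cM_2=\{1,2,4\}$. Two of the eight
values must be sent, so $T=3/4+1+10=11.75$. Here a file is mapped $3/2$ times
on average. Remark~\ref{rem:range} shows that such fractional averages cannot
be left out.
\end{example}

\section{Main Result}

For given $s$ and $K_s$, define
\begin{subequations}\label{eq:L}
\begin{align}
L_1(j)&\triangleq\sum_{\ell}
\frac{\binom{K_s}{\ell}\binom{\ell-1}{j}\binom{j}{\ell-s}}
     {\binom{K_s}{j}\binom{K_s}{s}}\,\frac{\ell}{\ell-1},
&&1\le j\le K_s,\\
L_2(j)&\triangleq\sum_{\ell}
\frac{\binom{K_s}{\ell}\binom{\ell-1}{j}\binom{j}{\ell-s}}
     {\binom{K_s}{j}\binom{K_s}{s}},
&&0\le j\le K_s,
\end{align}
\end{subequations}
where $\max\{j+1,s\}\le\ell\le\min\{j+s,K_s\}$. Let $L_i^*$ be the lower convex
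envelope of the points $(j,L_i(j))$, and write $\bar\alpha\triangleq1-\alpha$.

\begin{theorem}[{\cite[Theorem 1]{Cao}}, with real $r_1\ge1$ and $r_2\ge0$]
\label{thm}
Fix $K,Q,s,\cmap,\cshu,\cred$ and a rational $\mu\ge1$. Let $T^\circ$ be the
minimum of
\begin{multline}\label{eq:main}
\cmap\max\Big\{\frac{\alpha r_1+\bar\alpha r_2}{K_s},
               \frac{\bar\alpha}{K_h}\Big\}\\
+\cshu\big(\alpha L_1^*(r_1)+\bar\alpha L_2^*(r_2)\big)+\cred\frac{sQ}{K_s}
\end{multline}
over admissible $K_s$, integers $0\le K_h\le K-K_s$, and reals
$\alpha\in[0,1]$, $r_1\in[1,K_s]$, $r_2\in[0,K_s]$ such that
\[
\alpha r_1+\bar\alpha(r_2+1)\le\mu .
\]
If $K_h=0$, we require $\alpha=1$ and read $\bar\alpha/K_h$ as $0$. There is an
integer $N_0$ such that, for all $N$ and $V$ with $M=\mu N$, the minimum
execution time under a weakly symmetric Reduce assignment satisfies
\[
T^*=T^\circ\quad\text{if $N_0$ divides $N$,}
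\]
and $T^\circ\le T^*\le T^\circ+(\cmap+\cshu)N_0/N$ in every case.
\end{theorem}

Achievability is proved in Section~\ref{sec:scheme} and the converse in
Section~\ref{sec:converse}. Both use the following reading of the formula.

The \emph{profile} of a placement is the probability vector
$(x,y)=(x_j,y_j)_{0\le j\le K_s}$ defined as follows. A fraction $x_j$ of the
files is mapped by exactly $j$ solvers and no helper, so $x_0=0$. A fraction
$y_j$ is mapped by exactly $j$ solvers and at least one helper. Put
\[
\Lambda(x,y)\triangleq\sum_{j\ge1}x_jL_1(j)+\sum_{j\ge0}y_jL_2(j).
\]

\begin{lemma}\label{lem:lp}
(i) If no file is mapped by two helpers, then $\sum_v\pi_v=QN\Lambda(x,y)$.

(ii) For fixed $K_s$ and $K_h$, the minimum of \eqref{eq:main} equals the
minimum of
\begin{equation}\label{eq:obj}
\cmap p+\cshu\Lambda(x,y)+\cred\,sQ/K_s
\end{equation}
over $p\in[0,1]$ and probability vectors $(x,y)$ with $x_0=0$ and
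\begin{equation}\label{eq:con}
\begin{gathered}
\sum_j j(x_j+y_j)\le K_sp,\qquad \sum_j y_j\le K_hp,\\
\sum_j\big(jx_j+(j+1)y_j\big)\le\mu .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
(i) Fix a file, and let $\cJ$ be the set of the $j$ solvers that map it. If
$|\cJ\cup\cP_q|=\ell>j$, its $q$th value has price $(\ell-j)/(\ell-1)$ when no
helper maps the file, and $(\ell-j)/\ell$ when one does. Choosing
$\cP_q\setminus\cJ$ and $\cJ\setminus\cP_q$ shows that a given $\ell$ occurs
for a fraction $\binom{K_s-j}{\ell-j}\binom{j}{\ell-s}/\binom{K_s}{s}$ of the
indices $q$. Since
\[
\binom{K_s-j}{\ell-j}\frac{\ell-j}{\ell}
=\binom{K_s}{\ell}\binom{\ell-1}{j}\Big/\binom{K_s}{j},
\]
the mean price is $L_1(j)$ in the first case and $L_2(j)$ in the second.

(ii) Put $\alpha=\sum x_j$, $\alpha r_1=\sum jx_j$ and
$\bar\alpha r_2=\sum jy_j$; an $r_i$ of weight zero is arbitrary. The
constraints \eqref{eq:con} involve $(x,y)$ only through $(\alpha,r_1,r_2)$. The
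last is the constraint in Theorem~\ref{thm}. The least $p$ allowed by the first
two is the maximum in \eqref{eq:main}, which is at most $1$. By definition,
$L_i^*(r)$ is the least mean of $L_i(j)$ over distributions of $j$ with mean
$r$. So the least $\Lambda$ for given $(\alpha,r_1,r_2)$ is
$\alpha L_1^*(r_1)+\bar\alpha L_2^*(r_2)$.
\end{proof}

The next two remarks compare the statement with that of \cite{Cao}. They are
not used in the proof.

\begin{remark}\label{rem:range}
The statement in \cite{Cao} lists $r_1,r_2\in\{0,\dots,K_s\}$, but its converse
defines them as averages, whose ranges are those above. The listed ranges
cannot be taken literally, for two reasons.

First, in Example~\ref{ex:frac} the choice $K_s=1$ costs at least $20$, and
$K_s=2$ forces $\alpha=1$ and $r_1\le3/2$. Integer $r_1$ then gives the minimum
$12.5$, although $11.75$ is achievable.

Second, $r_1=0$ describes files that nobody maps. For $K=Q=s=2$ it gives the
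value $2\cshu+2\cred$. Every scheme takes at least $\cmap/2+2\cred$, which is
larger if $\cmap>4\cshu$.

Leaving out the point $j=0$ does not alter $L_1^*$ on $[1,K_s]$. For $s=1$ that
point is infinite. For $s\ge2$ the line $1-(j-1)/(s-1)$ passes through the
points with $j=0,1$, and no point lies below it, because $\ell\ge s$ in the
prices above. Finally, the constraint $K_s\le Q$ of \cite{Cao} follows from
admissibility whenever $s\le Q$.
\end{remark}

\begin{remark}
Equality needs some condition on $N$; for $N=1$ the Map time is always $\cmap$.
In \cite{Li,Cao} the files are assumed to divide evenly among the sets of nodes
that map them, and \cite{Li} takes $V$ large enough to cut and code the values.
Our scheme covers that setting too. If $V$ is a large multiple of $K!$, regard
each file as $K!$ files with values of $V/K!$ bits, instead of forming batches
below. These parts can then be shared evenly among the possible senders.
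\end{remark}

\section{General Achievable Scheme}\label{sec:scheme}

Take optimal $K_s,K_h$ and an optimal point $(p,x,y)$ of the linear program in
Lemma~\ref{lem:lp}(ii). Its feasible set is a rational polytope, so we may take
this point to be rational. We use $K_s$ solvers, with a weakly symmetric
assignment, and $K_h$ helpers.

\subsubsection{Map phase}
Each file gets a label $(a,\cA)$. The nodes of $\cA$ map the file, and
$a\in\cA$ is the \emph{sender} of its values. For each $j$:
\begin{itemize}
\item a fraction $x_j$ of the files is spread evenly over the labels in which
$\cA$ consists of $j$ solvers;
\item a fraction $y_j$ is spread evenly over the labels in which $\cA$ consists
of $j$ solvers and one helper, who is the sender.
\end{itemize}
All solvers map equally many files, and so do all helpers in use. By
\eqref{eq:con}, the peak load is at most $p$ and the storage is at most
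$\mu N$.

Choose $N_1$ so that this division is possible with $N_1$ files. Choose an
integer $\eta\ge1$ with $2^\eta\ge QN_1$, and let $N_0=\eta N_1$. Suppose that
$N_0$ divides $N$. Form $N_1$ equal batches of files, and treat each batch as
one file by concatenating values. This changes no normalized load. There are
now $QN_1$ values, in a field with at least $QN_1$ elements, so we can fix
distinct field elements $\beta_v$, one for each value.

\subsubsection{Shuffle phase}
For a node $a$ and a set $\cS\ni a$ with $|\cS|\ge2$, let $\cG$ be the group of
values $v$ that have sender $a$ and $\cS_v=\cS$. If $\cG$ is nonempty, then all
nodes of $\cS\setminus\{a\}$ are solvers. Exchanging two of them fixes $a$ and
$\cS$. It also preserves the number of files with each label and the number of
functions assigned to each set. Hence all these nodes lack the same number $m$
of values of $\cG$. Counting the pairs of a node and a value that it lacks
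gives
\begin{equation}\label{eq:count}
(|\cS|-1)\,m=\sum_{v\in\cG}d_v,\quad\text{that is,}\quad
m=\sum_{v\in\cG}\pi_v .
\end{equation}
Node $a$ knows all of $\cG$, and it broadcasts the $m$ symbols
\[
\sum_{v\in\cG}\beta_v^{\,i}\,v,\qquad i=0,\dots,m-1 .
\]

\subsubsection{Reduce phase}
Each node of $\cS\setminus\{a\}$ subtracts the values that it knows. An
invertible $m\times m$ Vandermonde system remains, and it yields the rest of
$\cG$. Every value with $d_v>0$ lies in exactly one group, so every solver
obtains all that it needs.

Summing \eqref{eq:count} over the groups and using Lemma~\ref{lem:lp}(i), we
get $L=\Lambda(x,y)$. Hence $T\le T^\circ$.

For general $N$, set aside the $e<N_0$ files left over on division by $N_0$,
and run the scheme on the others. One solver maps the $e$ files and sends their
values uncoded. Since $\mu\ge1$, the storage is still at most $\mu N$. The two
loads are at most $p+e/N$ and $\Lambda+e/N$. This proves the upper bounds in
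Theorem~\ref{thm}.

\section{Converse Proof}\label{sec:converse}

\subsection{Lower bound on the communication load}

The following is the bound of \cite[Lemma~1]{Yu} and
\cite[Theorem~1]{Krishnan}. We prove it directly.

\begin{lemma}\label{lem:bound}
For any placement and any Reduce assignment, every shuffle satisfies
$\sum_kb_k\ge V\sum_v\pi_v$.
\end{lemma}

\begin{proof}
Let the values be independent and uniform, and let $X$ be the tuple of all
messages. Let $Z_k$ consist of the values that node $k$ has, and
$Y_k\supseteq Z_k$ of those that it has or needs. For a set $\cR$ of nodes, put
$Y_\cR=(Y_k)_{k\in\cR}$ and $h(\cR)=H(X\mid Y_\cR)$.

The message $X_k$ is a function of $Z_k$, and $Y_k$ is a function of $(X,Z_k)$.
So for every node $k$ the chain rule gives
\begin{align*}
&h(\cR)-h(\cR\cup\{k\})\\
&\qquad=I(X;Z_k\mid Y_\cR)+I(X;Y_k\mid Z_k,Y_\cR)\\
&\qquad\ge H(X_k\mid Y_\cR)+H(Y_k\mid Z_k,Y_\cR).
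\end{align*}
The last term is $V$ times the number of $v$ with $k\in\cS_v\setminus\cA_v$ and
$\cS_v\cap\cR=\emptyset$. Sum over $k$, and use
$\sum_kH(X_k\mid Y_\cR)\ge h(\cR)$:
\begin{equation}\label{eq:sum}
\sum_k\big[h(\cR)-h(\cR\cup\{k\})\big]
\ge h(\cR)+V\!\!\!\sum_{v:\,\cS_v\cap\cR=\emptyset}\!\!\!d_v .
\end{equation}

Now let $\cR$ omit each node independently with probability $t$, and put
$f(t)=\mathbb{E}\,h(\cR)$. This polynomial is nonnegative on $[0,1]$, and
$f(1)=H(X)$. The left side of \eqref{eq:sum} has mean $tf'(t)$. Indeed, if node
$k$ is given its own probability $t_k$, then $\mathbb{E}\,h(\cR)$ is affine in
$t_k$ with constant term $\mathbb{E}\,h(\cR\cup\{k\})$. So the $k$th summand
has mean $t_k\,\partial\mathbb{E}\,h(\cR)/\partial t_k$.

The event $\cS_v\cap\cR=\emptyset$ has probability $t^{|\cS_v|}$. Taking means
in \eqref{eq:sum} therefore gives, for $0<t\le1$,
\[
\Big(\frac{f(t)}{t}\Big)'=\frac{tf'(t)-f(t)}{t^2}
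\ge V\sum_v d_v\,t^{|\cS_v|-2}.
\]
Only values with $|\cS_v|\ge2$ contribute. Integrate over $[\varepsilon,1]$,
use $f(\varepsilon)\ge0$, and let $\varepsilon\to0$. We obtain
\[
\sum_kb_k\ge f(1)\ge V\!\sum_{v:\,d_v>0}\frac{d_v}{|\cS_v|-1}.\qedhere
\]
\end{proof}

Now consider any scheme with a weakly symmetric assignment. Let it have $K_s$
solvers, $K_h=K-K_s$ helpers and profile $(x,y)$. Replace the helpers, if there
are any, by one node that maps all their files and sends all their messages.
This preserves decodability, the load $L$ and the profile. No file is now
mapped by two helpers, so Lemmas \ref{lem:bound} and \ref{lem:lp}(i) give
\begin{equation}\label{eq:load}
L\ge\Lambda(x,y).
\end{equation}

\subsection{Lower bound on the execution time}

Return to the scheme before merging, and let $p$ be its peak computation load.
The solvers together store $N\sum_j j(x_j+y_j)$ files, and the helpers store at
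least $N\sum_jy_j$. No node stores more than $pN$ files, and the total is at
most $\mu N$. So $(p,x,y)$ satisfies \eqref{eq:con}. By \eqref{eq:time} and
\eqref{eq:load}, the execution time is at least \eqref{eq:obj}, which is at
least $T^\circ$ by Lemma~\ref{lem:lp}(ii). Thus $T^*\ge T^\circ$ for all $N$
and $V$, and Theorem~\ref{thm} is proved.

\begin{thebibliography}{11}

\bibitem{Li}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff
between computation and communication in distributed computing,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018, arXiv:1604.07086.

\bibitem{Yu}
Q.~Yu, S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``How to optimally
allocate resources for coded distributed computing?'' in \emph{Proc. IEEE ICC},
2017, arXiv:1702.07297.

\bibitem{Chen}
H.~Chen and Y.~Wu, ``Coded computing for master-aided distributed computing
systems,'' arXiv:2010.10718, 2020.

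\bibitem{Cao}
S.-J. Cao, L.~Yi, H.~Chen, and Y.~Wu, ``Optimal coding scheme and resource
allocation for distributed computation with limited resources,''
arXiv:2102.01443, 2021.

\bibitem{Krishnan}
P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella converse for data
exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459,
2020.

\bibitem{Wang}
Y.~Wang and Y.~Wu, ``Coded distributed computing with pre-set assignments of
data and output functions,'' arXiv:2201.06300, 2022.

\bibitem{Ji}
M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in wireless
D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, 2016,
arXiv:1405.5336.

\bibitem{Yapar}
\c{C}.~Yapar, K.~Wan, R.~F. Schaefer, and G.~Caire, ``On the optimality of D2D
coded caching with uncoded cache placement and one-shot delivery,''
arXiv:1901.05921, 2019.

\bibitem{Daniel}
A.~M. Daniel and W.~Yu, ``Optimization of heterogeneous coded caching,''
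\emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.

\bibitem{Russo}
L.~Russo, ``On the critical percolation probabilities,''
\emph{Z. Wahrsch. Verw. Gebiete}, vol.~56, 1981.

\bibitem{AKtB}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer
functions: Model and erasure channel properties,''
\emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.

\end{thebibliography}

\end{document}
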